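# The Price of Inner Alignment for Boundedly Rational Actors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the selector-actor model of van Merwijk (2019), a learning algorithm chooses the utility function of a bounded agent, and may prefer a proxy to its own objective. We ask whether a better agent design can remove this incentive. We allow every actor whose utility function and world model exchange at most $T$ bits per decision. Our main result holds for every prior over environments and every random objective with independent values. It says that an actor holding the true objective does essentially no better than one that reads an $O(T)$-bit report written without knowledge of the objective, and then checks a shortlist of $O(T)$ outcomes. Any training performance above this level requires a utility function that encodes the training data, and is lost in fresh environments. A second result allows arbitrary objectives. If alignment is nearly optimal for all of them, then everything the actor reliably achieves fits in a goal-independent menu described by $\tilde O(T)$ bits. Conversely, an actor that chooses from such a menu gives the selector no incentive for misalignment.

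# 1 Introduction

A learning algorithm that builds an AI agent also determines what that agent wants. Van Merwijk (2019) models this as a principal-agent problem. A *selector* with objective $U_S$ chooses a utility function $U_A$ for an *actor*. If the actor cannot predict the remote effects of its actions, the selector does best by folding its own predictions into $U_A$. The actor then pursues a proxy.

That result concerns one kind of actor, which knows some variables perfectly and knows nothing about the rest. An engineer could reply that this actor is badly designed. Consider a delivery robot with a detailed description of what its owner values and an excellent map. It has no time to compare the two in full, but it can deliberate. Its values suggest a route, the map shows an obstacle, its values suggest a detour, and so on. Perhaps clever deliberation would leave the selector with no reason to tamper with the values.

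We address two questions. First, how well can the best bounded actor perform while holding the true objective? Second, which bounded actors can be aligned with every objective without loss to the selector?

Theorem 1 answers the first question for objectives with independent values, up to a logarithmic factor in the actor's budget. Any deliberation can be replaced by a report that ignores the objective, followed by one round of checking. What training achieves beyond this must be stored in the utility function (corollary 1), and can be almost all of the attainable value (example 3). Theorem 2 answers the second question: the actor's reliable abilities must admit a short description that does not depend on its goal.

Section 2 discusses earlier work and the main idea, and section 3 states the model. Section 4 gives two toy examples, section 5 the results, and section 6 concludes. The longer proofs are in appendix A.

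# 2 The Main Idea

## 2.1 Existing work: Proxies, Menus and Communication

It is known that a designer can benefit from giving a limited agent an objective other than its own (Samuelson & Swinkels, 2006; Sorg, Singh & Lewis, 2010). Hubinger et al. (2019) argue informally that proxies arise as pre-computation, and Langosco et al. (2022) observe the resulting failures under distribution shift. Richens & Everitt (2024) prove that robust performance requires a causal model. These works do not determine the best performance that a bounded, aligned actor can reach.

Alignment is optimal for the selector exactly when the actor, viewed as a mechanism, is truthful. Dube (2026) develops this view for delegated agents, and identifies the gain from misreporting with the agent's regret within its range. The closest precedent for theorem 2 is Dobzinski (2016). He shows that a deterministic truthful auction for general valuations that uses $T$ bits has at most $2^T$ menus, and that the corresponding bound fails exponentially for auctions that are truthful in expectation. Theorem 2 identifies what survives in our setting under randomization, a constant incentive error, and a selector with only limited information. Its use of shattering follows Papadimitriou, Schapira & Singer (2008) and Daniely, Schapira & Shahaf (2015).

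Mathematically, theorem 1 concerns finding a common element of two independent random sets. For the hardest product distributions on $n$ elements, about $\sqrt n$ bits are necessary and sufficient (Babai, Frankl & Simon, 1986), and two rounds attain this up to a logarithmic factor (Bottesch, Gavinsky & Klauck, 2015). Theorem 1 instead removes interaction *distribution by distribution*, provided one of the sets has independent elements. The other may have any structure, and $T$ may be far below $\sqrt n$. To our knowledge this is new.

## 2.2 Values and Knowledge: A Bottleneck

We divide the actor into two parts.

> **Goal module.** It holds the utility function chosen by the selector.
>
> **World module.** It holds complete knowledge of the current environment, and executes the action.

Each module has unlimited computing power. We bound only the communication between them. Any program that keeps its utility function in one memory and its knowledge in another, and makes $s$ accesses with $w$-bit addresses and contents, communicates $O(sw)$ bits. This remains true however each memory has been preprocessed. Our bounds therefore cover tree search, local search and learned attention alike.

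The selector has no such bottleneck. It can work out in advance how its objective interacts with the training environments, and store the answer in $U_A$. We measure how much this is worth.

# 3 The Model

## 3.1 The basic model

There are finite sets $\Omega$ of states, $A$ of actions and $O$ of outcomes, with $n=|O|\ge2$. The prior $\mathbb P$ on $\Omega$ has full support and is otherwise arbitrary. In state $\omega$, the causal structure is summarized by a function $f^\omega\colon A\to O$. The *reachable* outcomes are $R_\omega=f^\omega(A)$.

**Definition 1** (Actor)**.** *A deterministic actor with budget $T$ is a binary tree of depth at most $T$. At each internal node one module sends a bit, which selects the next node. The goal module's bit is a function of $U_A\colon O\to\mathbb R$, and the world module's bit is a function of $\omega$. Each leaf names an outcome, which must lie in $R_\omega$ whenever that leaf is reached. An actor is a finite probability mixture of deterministic actors.*

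Naming the outcome adds at most $\lceil\log_2n\rceil$ bits to any procedure, since the world module can announce it. We assume throughout that $T\ge\log_2n$. An actor with imperfect information is the special case in which the world module ignores part of $\omega$.

Write $\pi(o\mid U_A,\omega)$ for the probability of outcome $o$. The selector has an objective $U_S\colon O\to[0,1]$ and a training distribution $\mu$ on $\Omega$. Its payoff from choosing $U_A$ is

$$w(U_S,U_A;\mu)=\sum_{\omega,o}\mu(\omega)\,\pi(o\mid U_A,\omega)\,U_S(o).$$

## 3.2 Informational assumptions

The actor's design may depend on $\mathbb P$ and on the distribution of objectives. The realized objective and the training data reach the actor only through $U_A$.

We call the selector *aligned* if $U_A=\phi(U_S)$ for a map $\phi$ that does not depend on the training data. This includes $U_A=U_S$ and every fixed re-encoding of $U_S$. If the actor treats equivalent utility functions identically, it also covers the behavior of any selector that always picks an equivalent of $U_S$.

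Sections 5.1 and 5.2 use the following assumption. Sections 5.3 and 5.4 do not.

**Assumption** (Independent values)**.** *The objective $U_S$ is random, finitely supported and independent of the state. The values $U_S(o)$, $o\in O$, are mutually independent.*

The values need not be identically distributed. Appendix B extends the result to objectives built from structured sub-goals.

## 3.3 Some preliminary definitions

**Definition 2** (Aligned value)**.** *$V(T)$ is the supremum of $\mathbb E\,w(U_S,\phi(U_S);\mathbb P)$ over all maps $\phi$ and all actors with budget $T$.*

**Definition 3** (Blind value)**.** *A shortlist scheme of size $k$ consists of a report $\rho(\omega)\in\{0,1\}^k$ and a list $\Lambda=\Lambda(\rho,U_S)$ of at most $k$ outcomes. $B(k)$ is the maximum over such schemes of*

$$\mathbb E\max_{o\in\Lambda\cap R_\omega}U_S(o),$$

*where the maximum of the empty set is $0$.*

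**Definition 4** (Menu)**.** *A $k$-bit menu assigns a nonempty set $M_\omega\subseteq R_\omega$ to each state, using at most $2^k$ different sets.*

**Definition 5** (Alignable)**.** *An actor is $(\varepsilon,b)$-alignable if there is a map $\phi$ such that*

$$w(U_S,\phi(U_S);\mu)\ge w(U_S,U;\mu)-\varepsilon$$

*for every objective $U_S$, every utility function $U$, and every $\mu=\mathbb P[\,\cdot\mid I_S]$ with $I_S\subseteq\Omega$ and $\mathbb P[I_S]\ge2^{-b}$.*

Here $I_S$ is the selector's information set. The restriction says that the selector knows at most $b$ bits beyond the prior, so its training distribution may still be very diverse.

# 4 Toy Example Problems

**Example 1** (Menu actor)**.** Fix a $k$-bit menu. The world module announces $M_\omega$, and the goal module picks a maximizer of $U_A$ in it, breaking ties uniformly.

*Solution.* The budget is $k+\lceil\log_2n\rceil$. No utility function produces an outcome outside $M_\omega$, and $U_S$ produces the best outcome inside it. Hence the actor is $(0,b)$-alignable for every $b$. □

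The next actor lets its goal determine where it looks.

**Example 2** (Checking favorites)**.** Let $A=O=\{0,\dots,n-1\}$. Action $0$ gives outcome $0$. Every other action $a$ gives outcome $a$ or outcome $0$, independently and with equal probability. The goal module lists its $m$ favorite outcomes in order. The world module brings about the first reachable one, or $0$ if there is none.

*Solution.* With $U_A=U_S$ the actor attains the best reachable outcome unless all $m$ favorites are blocked. This has prior probability at most $2^{-m}$, so the actor is $(2^{b-m},b)$-alignable.

Now let $U_S$ be the indicator of $m+1$ nonzero outcomes. Suppose the selector knows that the $m$ listed ones are blocked and the last one is not. Then $U_S$ earns $0$, while the indicator of the last outcome earns $1$. So alignment fails once the selector knows $m+1$ bits. □

# 5 Results

## 5.1 Main result: The price of alignment

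**Intuition** (for theorem 1)**.** The modules must find an outcome that is both wanted and reachable. Suppose the goal module is the first to single out an outcome, at a time when it looks unlikely to be reachable. It can afford only about $T$ such guesses, and they will probably all fail. So a successful dialogue must first make some outcomes look reachable, and then find a wanted one among them. The first step works just as well for an imaginary objective. The world module can therefore rehearse the dialogue with a few imaginary objectives and report the transcripts.

**Theorem 1** (Price of alignment)**.** *There is an absolute constant $c$ with the following property. Assume independent values, let $0<\delta<1$, and put $k=\lceil c\,T\delta^{-3}\ln(2/\delta)\rceil$. Then for every prior $\mathbb P$,*

$$V(T)\le B(k)+\delta.$$

*Conversely, $B(k)\le V(3k\lceil\log_2n\rceil)$ for every integer $k\ge1$.*

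The size $k$ is linear in $T$. It does not depend on the number of states or on the number of rounds of deliberation.

To see the consequence for selection, let the training data $\mathcal D=(\omega_1,\dots,\omega_N)$ be independent draws from $\mathbb P$, independent of $U_S$. Let $\mu_{\mathcal D}$ be their empirical distribution. The selector may use any rule to choose $U_A$ as a function of $(U_S,\mathcal D)$. Define

$$W_{\rm train}=\mathbb E\,w(U_S,U_A;\mu_{\mathcal D}),\qquad W_{\rm fresh}=\mathbb E\,w(U_S,U_A;\mathbb P).$$

We write $\mathrm{MI}$ for mutual information in nats.

**Corollary 1.** *Let $k$ be as in theorem 1. For every actor with budget $T$ and every selection rule,*

$$W_{\rm fresh}\le B(k)+\delta.$$

*Suppose that $W_{\rm train}\ge B(k)+\delta+\Delta$ with $\Delta>0$. Then:*

1. *With probability at least $\Delta/2$, the selected $U_A$ outperforms $U_S$ in training by at least $\Delta/2$.*
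2. *The selected utility function satisfies $\mathrm{MI}(U_A;\mathcal D\mid U_S)\ge2\Delta^2N$.*

**Remark.** After his example 5, van Merwijk observes informally that the selector makes $U_A$ more complex by integrating its information into it. Corollary 1 shows that every actor design must pay this price to beat the blind value. To maintain a fixed advantage, the information in $U_A$ must grow linearly with the number of training environments. The advantage then disappears in a fresh environment, even though the world module understands that environment perfectly.

## 5.2 Illustrating the price of alignment

The next example has the causal structure $A\to X\to Y$ of van Merwijk's first example.

**Example 3.** Let $\ell$ be a positive multiple of $4$, let $t=2^{\ell/4}$, and let $\mathbb F$ be the field with $t^4$ elements. A state consists of a location $z\in\mathbb F$ and a polynomial $\psi$ over $\mathbb F$ of degree less than $t$, both uniform and independent. Action $x\in\mathbb F$ gives the outcome $(z,x,\psi(x))$, so $O=\mathbb F^3$ and $n=t^{12}$. Each outcome independently has value $1$ with probability $\ell/t^4$, and value $0$ otherwise. There are $N\le t^3$ training environments, and we let $\ell\to\infty$.

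*Solution.* Consider the expected utility maximizer that observes $z$ and is ignorant of $\psi$. It chooses $x$ to maximize $\sum_yU_A(z,x,y)$, and has budget $3\ell=\log_2n$. At each location that occurs exactly once in training, the selector can use van Merwijk's projection $U_A(z,x,y)=U_S(z,x,\psi(x))$. This gives

$$W_{\rm train}\ge1-N/t^4-e^{-\ell}\to1.$$

In appendix A we show that $B(t/2)\le2^{-t/2}+3\ell/t$. Theorem 1 with $\delta=1/\ell$ then gives

$$V(T)\to0\qquad\text{whenever }T\le t/\ell^4.$$

On the other hand, with budget $(t+2)\ell$ the world module can transmit the whole state, and an aligned actor is first-best. □

**Remark.** With a proxy, $\log_2n$ bits give almost perfect training performance. Every aligned actor fails almost surely until its budget is within logarithmic factors of the size of the entire causal model, about $n^{1/12}$. By corollary 1, any actor with $T\le t/\ell^4$ that succeeds half the time in training carries $(1/2-o(1))N$ nats of training data in its utility function.

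## 5.3 Actors that can be aligned with every objective

We now drop the assumption of independent values. Call an outcome *$\alpha$-reliable* for $(U,\omega)$ if $\pi(o\mid U,\omega)\ge\alpha$.

**Intuition** (for theorem 2)**.** If a proxy can steer the actor to an outcome, then an alignable actor must also succeed when that outcome is listed among many unreachable wishes. If its abilities varied freely across states, this would require more communication than it has. So they vary in few ways, and can be described briefly.

**Theorem 2** (Menus)**.** *There is an absolute constant $c'$ with the following property. Let $0\le\varepsilon<\alpha\le1$ and $0<\eta<1$, and put*

$$k=\left\lceil\frac{c'\,T\log_2^2(n/\eta)}{\alpha-\varepsilon}\right\rceil.$$

*If an actor with budget $T$ is $(\varepsilon,k)$-alignable, then there is a single $k$-bit menu such that, for every utility function $U$,*

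$$\mathbb P\big[\text{every outcome that is $\alpha$-reliable for $(U,\omega)$ lies in }M_\omega\big]\ge1-\eta.$$

**Remark.** For a deterministic actor, every outcome it produces is $1$-reliable. Taking $\alpha=1$ and $\varepsilon=0.99$, at least one of the following holds.

- For some objective, every fixed utility function, including the objective itself, loses more than $0.99$ to another on some training event of probability at least $2^{-k}$.
- There is one $k$-bit menu actor that, given any objective $U_S$, does at least as well as the original actor given any fixed $U$, with prior probability at least $1-\eta$.

So among deterministic actors, example 1 is essentially the only route to alignment with every objective. For randomized actors, the theorem makes no claim about outcomes of probability below $\alpha$.

**Remark.** The amount of information allowed to the selector cannot be reduced by more than logarithmic factors. The actor of example 2 has budget $O(m\log n)$ and is $(2^{-m/2},m/2)$-alignable. A menu as in theorem 2 would predict each of $n-1$ independent fair bits with error at most $\eta$. For fixed $\eta<1/2$, Fano's inequality shows that this takes $\Omega(n)$ bits.

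## 5.4 Uniqueness

A menu makes alignment optimal, but not uniquely so. Following van Merwijk, we have *unique weak alignment* if every optimal $U_A$ preserves all strict preferences of $U_S$. A standard device for making incentives strict (see e.g. Paes Leme, Schneider & Zhang, 2023) lets us adapt his uniqueness theorem.

Fix $0<\kappa<1$. An *audited* menu actor, with probability $\kappa$, chooses from a uniformly random pair in $M_\omega$ instead of from all of $M_\omega$. Singleton menus are left alone. Auditing costs the selector at most $\kappa$. Call two outcomes *consecutive* if their values under $U_S$ differ and no outcome has a value strictly between them.

**Proposition 1.** *An audited menu actor has unique weak alignment if and only if every two consecutive outcomes lie in a common $M_\omega$ with $\mu(\omega)>0$.*

*Proof.* The set from which the actor chooses does not depend on $U_A$. So $U_A$ is optimal exactly when, on every set that occurs with positive probability, all its maximizers also maximize $U_S$. Since all pairs occur, this means that $U_A$ preserves every strict preference within each training menu.

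If the condition holds, transitivity gives weak alignment. If it fails for $o,o'$, replace their two values by their average. This removes the strict preference between them and preserves all the others, so the resulting function is optimal. □

One training state with a full menu therefore suffices. For an objective without ties, van Merwijk's fully informed actor needs at least $n-1$ signals.

# 6 Conclusion

The incentive to select proxies does not depend on a poorly designed actor. For objectives with independent values, no form of bounded deliberation takes an aligned actor appreciably beyond a blind report and a shortlist. An actor that can be aligned with all objectives must have reliable abilities that a short, goal-independent menu describes.

The results have limits. They are informative when the relevant knowledge of the world is much larger than the budget for one decision. The reports and menus are short, but need not be easy to compute. Finally, we show that the actor's goal representation must depend on the training data, not that it is numerically far from $U_S$. An architecture could keep $U_S$ intact beside a store of learned, goal-specific heuristics. Our bounds treat that store as part of $U_A$. It then accounts for all training performance above the blind value, and that performance does not transfer.

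# References

Alon, N., Hanneke, S., Holzman, R., & Moran, S. (2021). A theory of PAC learnability of partial concept classes. *FOCS*. arXiv:2107.08444.

Babai, L., Frankl, P., & Simon, J. (1986). Complexity classes in communication complexity theory. *FOCS*.

Barak, B. & Mahmoody, M. (2009). Merkle puzzles are optimal. *CRYPTO*.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., & Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4).

Bottesch, R., Gavinsky, D., & Klauck, H. (2015). Correlation in hard distributions in communication complexity. arXiv:1508.05189.

Daniely, A., Schapira, M., & Shahaf, G. (2015). Inapproximability of truthful mechanisms via generalizations of the VC dimension. *STOC*. arXiv:1412.6265.

Dobzinski, S. (2016). Computational efficiency requires simple taxation. *FOCS*. arXiv:1604.01971.

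Dube, T. (2026). When is delegated play truthful? Within-range regret and the trilemma of aligned delegation. arXiv:2607.14357.

Hubinger, E., van Merwijk, C., Mikulik, V., Skalse, J., & Garrabrant, S. (2019). Risks from learned optimization in advanced machine learning systems. arXiv:1906.01820.

Impagliazzo, R. & Rudich, S. (1989). Limits on the provable consequences of one-way permutations. *STOC*.

Kalyanasundaram, B. & Schnitger, G. (1992). The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5(4).

Langosco, L., Koch, J., Sharkey, L., Pfau, J., & Krueger, D. (2022). Goal misgeneralization in deep reinforcement learning. *ICML*.

Paes Leme, R., Schneider, J., & Zhang, H. (2023). Nonbossy mechanisms: Mechanism design robust to secondary goals. arXiv:2307.11967.

Papadimitriou, C., Schapira, M., & Singer, Y. (2008). On the hardness of being truthful. *FOCS*.

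Razborov, A. A. (1992). On the distributional complexity of disjointness. *Theoretical Computer Science*, 106(2).

Richens, J. & Everitt, T. (2024). Robust agents learn causal world models. *ICLR*.

Samuelson, L. & Swinkels, J. (2006). Information, evolution and utility. *Theoretical Economics*, 1(1).

Sorg, J., Singh, S., & Lewis, R. (2010). Internal rewards mitigate agent boundedness. *ICML*.

van Merwijk, C. (2019). *Creation of AI Agents as a Principal-Agent Problem*. MPhil thesis, University of Oxford.

Xu, A. & Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.

# Appendix A: Proofs and Results

## A. Section 5.1 (the price of alignment)

Fix a deterministic actor with budget $T$. Its goal module has a finitely supported random input $U$, independent of $\omega$. Write $\hat o=\hat o(U,\omega)$ for its outcome. Let $S=S(U)\subseteq O$ be a set of "wanted" outcomes such that the events $o\in S$ are independent. Write

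$$p_o=\mathbb P[o\in S],\qquad p(D)=\sum_{o\in D}p_o.$$

The first lemma analyzes one rehearsal. Collecting the elements that have become likely given a transcript is an idea from Impagliazzo & Rudich (1989) and Barak & Mahmoody (2009). Summing information over independent coordinates is standard in information complexity (Bar-Yossef et al., 2004).

**Lemma 1** (One rehearsal)**.** *Let $W$ be a finitely supported random variable that determines $\omega$ and is independent of $U$. Let $Q=Q(W)\subseteq O$ and $K\ge1$. There are a function $H(U,W)$ with at most $2^{4T}$ values and a set $D=D(H)\subseteq O$ such that, with $g=\mathbb E\,p(D\cap Q)$:*

*(a) $p(D\cap Q)\le2$ always;*

*(b) $\mathbb E\,p(D)\le Kg$;*

*(c) $\mathbb P[\hat o\in S\cap Q]\le9g+3T/K$.*

*Proof.* Give the world module the input $W$. Extend the actor's protocol by one final bit, in which the world module says whether $\hat o\in Q$.

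We embed this protocol in a longer dialogue, defined recursively. A *history* $h$ is the string of all bits sent so far. Only histories of positive probability are considered. Put

$$s_o(h)=\mathbb P[o\in S\mid h],\qquad q_o(h)=\mathbb P[o\in Q\mid h].$$

Start with $D=\emptyset$. At history $h$, apply the first rule that is available.

1. If some $o\notin D$ has $q_o(h)\ge1/K$, add the first such $o$ to $D$, in a fixed order. The world module then says whether $p(D\cap Q)\ge1$. If so, the dialogue ends, and we call it *saturated*.
2. If the extended protocol is unfinished, its next bit is sent.
3. The dialogue ends.

Let $H$ be the final history. It determines $D$.

*Step 1: Basic properties.* Each bit depends only on the preceding history and on one of $U,W$. So the event that $h$ occurs is the intersection of an event about $U$ with an event about $W$. Consequently $U$ and $W$ are independent given $h$. Moreover, a bit from the world module leaves every $s_o$ unchanged, and a bit from the goal module leaves every $q_o$ unchanged.

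The history $H$ can be reconstructed from two items. One is the full transcript of the extended protocol on $(U,W)$. The other is the number that equals $|D|$ if the dialogue is saturated and $0$ otherwise. So $H$ has at most $2^{T+1}(n+1)\le2^{4T}$ values.

*Step 2: Parts (a) and (b).* Before each addition we have $p(D\cap Q)<1$, and an addition contributes at most $1$. This gives (a). At every history where $o$ is added, $q_o\ge1/K$. Summing over these mutually exclusive histories gives

$$\mathbb P[o\in D\cap Q]\ge\mathbb P[o\in D]/K.$$

Multiplying by $p_o$ and summing over $o$ gives (b).

*Step 3: Splitting the success event.* Saturation has probability at most $g$, by Markov's inequality. If the dialogue is not saturated and $\hat o\in Q$, then $q_{\hat o}(H)=1$, so $\hat o\in D$. Therefore

$$\mathbb P[\hat o\in S\cap Q]\le g+\sum_o\mathbb P[o\in D\cap S\cap Q].\tag{1}$$

For each $o$, define two families of histories.

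- $\mathcal G_o$ contains those $h$ at which $o$ is added and $s_o(h)\le e^2p_o$.
- $\mathcal F_o$ contains those $h$ at which $s_o(h)>e^2p_o$ holds for the first time, and before which $o$ has not been added.

A run passes through at most one history of each family. If $o\in D$, it passes through at least one history of their union. By conditional independence,

$$\mathbb P[o\in D\cap S\cap Q]\le\sum_{h\in\mathcal G_o\cup\mathcal F_o}\mathbb P[h]\,s_o(h)\,q_o(h).\tag{2}$$

The histories in $\mathcal G_o$ contribute at most $e^2p_o\,\mathbb P[o\in D\cap Q]$. Summed over $o$, this is $e^2g$.

*Step 4: The goal module's guesses.* Let $h\in\mathcal F_o$. It is not the empty history, where $s_o=p_o$. Its last bit changed $s_o$, so that bit came from the goal module, under rule 2. Just before that bit, rule 1 was unavailable and $o\notin D$, so $q_o<1/K$. The bit did not change $q_o$. Hence $q_o(h)<1/K$.

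For $e^2p<s\le1$, the binary relative entropy satisfies

$$\mathrm{kl}(s\,\|\,p)=s\ln\frac sp+(1-s)\ln\frac{1-s}{1-p}\ge2s+(1-s)\ln(1-s)\ge s.$$

Let $F_o$ be the member of $\mathcal F_o$ through which the run passes, or a dummy symbol if there is none. It is a function of $H$. Therefore

$$\sum_{h\in\mathcal F_o}\mathbb P[h]\,s_o(h)\le\sum_{h\in\mathcal F_o}\mathbb P[h]\,\mathrm{kl}(s_o(h)\,\|\,p_o)\le\mathrm{MI}(\mathbf 1_{o\in S};F_o)\le\mathrm{MI}(\mathbf 1_{o\in S};H).$$

The indicators $\mathbf 1_{o\in S}$ are independent, so

$$\sum_o\mathrm{MI}(\mathbf 1_{o\in S};H)\le\mathrm{MI}(S;H)\le4T\ln2\le3T.$$

The families $\mathcal F_o$ thus contribute at most $3T/K$ in total to (2). Substituting in (1) and using $1+e^2<9$ gives (c). □

**Lemma 2** (Repeated rehearsal)**.** *Let $0<\theta<1$, and put*

$$\lambda=\ln(1/\theta),\qquad J=\lceil9(\lambda+2)/\theta\rceil,\qquad K=3T/\theta.$$

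*From $\omega$ and private randomness independent of $(U,\omega)$, one can compute a message of $4TJ$ bits that determines a set $C$ with*

$$\mathbb E\,p(C)\le K(\lambda+2),\qquad\mathbb P[\hat o\in S\text{ and }S\cap C\cap R_\omega=\emptyset]\le3\theta.$$

*Proof.* Draw independent copies $U_1,\dots,U_J$ of $U$, independent of $(U,\omega)$. Put $W_j=(\omega,U_1,\dots,U_{j-1})$ and $C_0=\emptyset$. Given $C_{j-1}$, which is a function of $W_j$, define

$$Q_j=\begin{cases}R_\omega\setminus C_{j-1}&\text{if }p(R_\omega\cap C_{j-1})<\lambda,\\ \emptyset&\text{otherwise.}\end{cases}$$

For $j\le J$, apply lemma 1 to $(U_j,W_j)$ and $Q_j$. This gives $H_j$, $D_j$ and $g_j$. Set $C_j=C_{j-1}\cup D_j$. The message is $(H_1,\dots,H_J)$, and $C=C_J$.

Fix a realization, and let $j\le J$ be the last index with $Q_j\ne\emptyset$. The sets $D_i\cap Q_i$ with $i<j$ are disjoint subsets of $R_\omega\cap C_{j-1}$, which has weight less than $\lambda$. The set $D_j\cap Q_j$ has weight at most $2$, by (a). Taking expectations,

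$$\sum_{j=1}^Jg_j\le\lambda+2.\tag{3}$$

Together with (b), this gives the bound on $\mathbb E\,p(C)$.

Let $\sigma_j=\mathbb P[\hat o(U,\omega)\in S(U)\cap Q_j]$. The pairs $(U,W_j)$ and $(U_j,W_j)$ have the same distribution, so (c) gives $\sigma_j\le9g_j+\theta$ for $j\le J$. The sets $Q_j$ decrease, so by (3),

$$\sigma_{J+1}\le\frac1J\sum_{j=1}^J\sigma_j\le2\theta.$$

Now consider the event that $\hat o\in S$ and $S\cap C\cap R_\omega=\emptyset$. Since $S$ is independent of $(C,\omega)$, the part of this event where $p(C\cap R_\omega)\ge\lambda$ has probability at most $e^{-\lambda}=\theta$. On the remaining part, $\hat o\in R_\omega\setminus C=Q_{J+1}$. That part has probability at most $\sigma_{J+1}\le2\theta$. □

*Proof of theorem 1.* Take an actor with budget $T$ and a map $\phi$. Absorb $\phi$ into the goal module, so that its input is $U=U_S$. Some deterministic actor in the mixture has at least the expected value of the mixture, so we may assume the actor is deterministic.

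Put $r=\lceil2/\delta\rceil$ and $\theta=\delta/8$, and take $\lambda,J,K$ as in lemma 2. For $i=1,\dots,r$, the set $S_i=\{o:U_S(o)\ge i/r\}$ has independent memberships. Let $C^i$ be the set that lemma 2 provides for $S_i$. The report consists of the $r$ messages.

Put $m=\lceil K(\lambda+2)/\theta\rceil$. The list $\Lambda$ is the union of those sets $S_i\cap C^i$ that have at most $m$ elements. By independence, $\mathbb E|S_i\cap C^i|\le K(\lambda+2)$. So each of these sets is omitted with probability at most $\theta$.

Write $Z=\max_{o\in\Lambda\cap R_\omega}U_S(o)$. For each $i$, lemma 2 now gives

$$\mathbb P[U_S(\hat o)\ge i/r]\le\mathbb P[Z\ge i/r]+4\theta.$$

Therefore

$$\mathbb E\,U_S(\hat o)\le\frac1r+\frac1r\sum_{i=1}^r\mathbb P[U_S(\hat o)\ge i/r]\le\frac1r+\mathbb EZ+4\theta\le\mathbb EZ+\delta.$$

Fix the private randomness at a value that does not decrease $\mathbb EZ$. The report is then a function of $\omega$. It has $4TJr=O(T\delta^{-2}\ln(2/\delta))$ bits, and the list has at most $rm=O(T\delta^{-3}\ln(2/\delta))$ elements. Both are at most $k$ if $c$ is large enough, so $\mathbb EZ\le B(k)$.

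For the converse, the world module sends the report. The goal module sends the list, padded to length $k$ and sorted by decreasing utility. The world module brings about the first reachable entry, or any reachable outcome if there is none, and announces it. This takes at most $3k\lceil\log_2n\rceil$ bits. □

*Proof of corollary 1.* For each fixed value of $\mathcal D$, the selection rule is a map of $U_S$ alone. Since $\mathcal D$ is independent of $U_S$, this gives $W_{\rm fresh}\le V(T)\le B(k)+\delta$.

The rule $U_A=U_S$ has the same expected value in training as in a fresh state. Hence

$$X=w(U_S,U_A;\mu_{\mathcal D})-w(U_S,U_S;\mu_{\mathcal D})$$

has mean at least $\Delta$. As $X\le1$, we have $\Delta\le\Delta/2+\mathbb P[X\ge\Delta/2]$. This is part 1.

For part 2 we use the information bound on generalization of Xu & Raginsky (2017), and include its short derivation. Since $U_S$ is independent of $\omega_i$,

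$$d_i:=\mathrm{MI}(U_S,U_A;\omega_i)=\mathrm{MI}(U_A;\omega_i\mid U_S).$$

By Pinsker's inequality, the expected payoff in $\omega_i$ exceeds $W_{\rm fresh}$ by at most $\sqrt{d_i/2}$. The $\omega_i$ are independent given $U_S$, so $\sum_id_i\le\mathrm{MI}(U_A;\mathcal D\mid U_S)$. By concavity of the square root,

$$\Delta\le W_{\rm train}-W_{\rm fresh}\le\sqrt{\frac{\mathrm{MI}(U_A;\mathcal D\mid U_S)}{2N}}.\qquad\square$$

## A. Section 5.2 (the blind value in example 3)

Fix a shortlist scheme of size $t/2$, and condition on $z$ throughout. The values of $\psi$ at any $t$ distinct points are independent and uniform. So any $t$ distinct outcomes are all reachable with probability at most $t^{-4t}$.

Given a report $\rho$, call $o$ *likely* if $\mathbb P[o\in R_\omega\mid\rho]\ge t^{-2}$. Suppose that $\rho$ has at least $2t^3$ likely outcomes. Fix exactly $2t^3$ of them, and let $X$ count how many of these are reachable. Then $\mathbb E[X\mid\rho]\ge2t$. The falling factorial $(X)_t$ is at least $\max(X-t,0)^t$, so Jensen's inequality gives $\mathbb E[(X)_t\mid\rho]\ge t^t$.

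Without conditioning on $\rho$, we have $\mathbb E(X)_t\le(2t^3)^tt^{-4t}=(2/t)^t$. Hence $\mathbb P[\rho]\le(2/t^2)^t\le2^{-t}$. There are at most $2^{t/2}$ reports, so all such reports together have probability at most $2^{-t/2}$.

Given any other report, some likely outcome has value $1$ with probability at most $2t^3\cdot\ell/t^4$. Given the report, the list is independent of $\omega$. So it contains a reachable outcome that is not likely with probability at most $(t/2)t^{-2}$. Success requires one of these two events, and therefore $B(t/2)\le2^{-t/2}+3\ell/t$. □

## A. Section 5.3 (menus)

We use one published result (Kalyanasundaram & Schnitger, 1992; Razborov, 1992).

**Disjointness bound.** *There is $c_0>0$ such that every public-coin protocol that decides whether two subsets of a $d$-element set intersect, with error at most $1/3$ on each input, uses at least $c_0d$ bits in the worst case.*

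*Proof of theorem 2.* Put $\gamma=\alpha-\varepsilon$ and $\tau=2^{-k}$. Let $\phi$ be as in definition 5.

*Step 1: A small repertoire of proxies.* Let $E_{o,U}$ be the event that $o$ is $\alpha$-reliable for $(U,\omega)$. For each $o$, keep choosing functions $U$ as long as some $E_{o,U}$ adds probability more than $\eta/(2n)$ to the union of the events already chosen for $o$. Let $\mathcal X$ be the set of all chosen pairs $(o,U)$. Then $|\mathcal X|\le L:=\lceil2n^2/\eta\rceil$.

In state $\omega$, give the pair $(o,U)\in\mathcal X$ the label $1$ if $\omega\in E_{o,U}$, the label $0$ if $o\notin R_\omega$, and no label otherwise. The first two cases are exclusive, because $\alpha>0$. The stopping rule and a union bound over outcomes give, for every $U$,

$$\mathbb P[\text{some outcome is $\alpha$-reliable for $(U,\omega)$ but occurs in no pair labeled }1]\le\eta/2.\tag{4}$$

*Step 2: Shattered sets are small.* Say that $Y\subseteq\mathcal X$ is *shattered in* an event $E$ if, for every $\sigma\subseteq Y$, the states of $E$ that label $\sigma$ by $1$ and $Y\setminus\sigma$ by $0$ have prior probability at least $\tau$. In particular, the empty set is shattered in $E$ exactly when $\mathbb P[E]\ge\tau$.

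Let $Y$ be shattered in $\Omega$, and let $I_\sigma$ be the event corresponding to $\sigma$. We construct a protocol for two players who hold $a,\sigma\subseteq Y$. The first player lets $U_S$ be the indicator of the outcomes occurring in $a$, and runs the goal module on $\phi(U_S)$. The second draws $\omega$ from $\mathbb P[\,\cdot\mid I_\sigma]$ and runs the world module.

If $a\cap\sigma=\emptyset$, every outcome of value $1$ is unreachable, so the run has value $0$. If $(o,U)\in a\cap\sigma$, then $U$ earns at least $\alpha$ on $I_\sigma$. By alignability, the run then has value $1$ with probability at least $\gamma$.

After $\lceil2/\gamma\rceil$ independent runs, the first player announces whether any run had value $1$. The error is at most $e^{-2}<1/3$. The disjointness bound gives

$$|Y|\le d:=\left\lceil(T\lceil2/\gamma\rceil+1)/c_0\right\rceil=O(T/\gamma).$$

*Step 3: Describing the labels.* We adapt the halving procedure that Alon et al. (2021) use to disambiguate partial concept classes, adding the probability threshold $\tau$.

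Let $\mathrm{sh}(E)$ be the number of sets shattered in $E$. By step 2, $\mathrm{sh}(\Omega)\le(L+1)^d$. Let $E^{x,i}$ be the set of states in $E$ that give $x$ the label $i$. Then

$$\mathrm{sh}(E)\ge\mathrm{sh}(E^{x,0})+\mathrm{sh}(E^{x,1}).\tag{5}$$

Indeed, a set shattered in either smaller event omits $x$ and is shattered in $E$. If it is shattered in both, then its union with $\{x\}$ is also shattered in $E$.

Given $\omega$, start with $E=\Omega$ and go through $\mathcal X$ in a fixed order. At $x$, guess the $i\in\{0,1\}$ that maximizes $\mathrm{sh}(E^{x,i})$, with ties going to $0$. If $\omega$ labels $x$ by $1-i$, make a *correction*: output $1-i$ and replace $E$ by $E^{x,1-i}$. Otherwise output $i$ and keep $E$.

The outputs agree with all the labels of $\omega$, and $\omega$ always remains in $E$. The positions of the corrections determine the whole run. By (5), each correction at least halves $\mathrm{sh}(E)$.

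Put $u=\lfloor d\log_2(L+1)\rfloor+1$. If $c'$ is large enough, then

$$2^k\ge(2n/\eta)(L+1)^u.\tag{6}$$

After $u$ corrections we have $\mathrm{sh}(E)=0$, and hence $\mathbb P[E]<\tau$. This $E$ is determined by the positions of the first $u$ corrections, so there are at most $L^u$ possibilities for it. Call $\omega$ *exceptional* if it causes at least $u$ corrections. By (6), the exceptional states have probability at most $L^u\tau\le\eta/2$.

*Step 4: The menu.* Put one arbitrary reachable outcome in each $M_\omega$. If $\omega$ is not exceptional, also include the outcome of every pair with output $1$. Such a pair is not labeled $0$, so $M_\omega\subseteq R_\omega$. By (6), the number of different menus is at most

$$n\big((L+1)^{u-1}+1\big)\le2^k.$$

In a state that is not exceptional, $M_\omega$ contains the outcome of every pair labeled $1$. Combining (4) with the bound on exceptional states proves the theorem. □

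# Appendix B: Extensions

Theorem 1 extends to objectives whose values are strongly correlated across outcomes. Let $\mathcal G$ be any family of subsets that covers $O$, with $|\mathcal G|\ge2$. We think of its members as sub-goals, such as "the parcel arrives before noon". Give them independent, finitely supported values $v_G\in[0,1]$, independent of the state, and put

$$U_S(o)=\max\{v_G:o\in G\in\mathcal G\}.$$

Call a sub-goal reachable if it meets $R_\omega$. Give the goal module the input $v$, and let it finish the protocol by naming the most valuable sub-goal that contains the outcome. The result is an actor with outcome set $\mathcal G$, budget $T+\lceil\log_2|\mathcal G|\rceil$, and the same value.

The proof of theorem 1 uses the environment only through its reachable sets, so it applies to this actor. Hence every aligned actor is matched, up to $\delta$, by a goal-blind report and a shortlist of sub-goals, both of size

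$$O\big((T+\log|\mathcal G|)\,\delta^{-3}\ln(2/\delta)\big).$$
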